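# Which Coalition Sizes Obstruct PAC Stability in Hedonic Games?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several standard classes of hedonic games cannot be PAC stabilized. We ask which sizes of sampled coalitions are responsible, and give a complete answer for the five classes studied by Sliwinski and Zick. For $\mathcal W$-games the only obstacle is size two. Every $\mathcal W$-game has a partition that only pairs can block, and consequently the class is PAC stabilizable under every distribution that avoids pairs. Under unrestricted distributions, the optimal error for $\mathcal W$-games is exactly $1/5$, and it can be approached in polynomial time.

## 1 Introduction

In a hedonic game, each player has preferences over the coalitions she might join, and a designer seeks a partition that no coalition wishes to abandon. Sliwinski and Zick [19] introduced a statistical version of this task. The designer observes how randomly drawn coalitions are valued by their members. She must then propose a partition that a fresh draw is unlikely to block, or correctly report that the core is empty. They showed that this is impossible for additively separable games, fractional games and $\mathcal W$-games, and also for $\mathcal B$-games when the numerical representation is arbitrary.

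Their counterexamples sample very small coalitions, in most cases only pairs. They therefore say nothing about data on, say, teams of five. This suggests the following question:

> *If the sizes of the sampled coalitions lie in a given set, which classes of hedonic games can be PAC stabilized?*

### 1.1 Our Contributions

Table 1 answers the question for every set $K$ of sizes.

| Hedonic Games | Stabilizable with sizes in $K$ if and only if |
|---|---|
| Additively Separable | $K\subseteq\{1\}$ |
| Fractional | $K\subseteq\{1\}$ |
| $\mathcal W$-games | $2\notin K$ |
| $\mathcal B$-games | $K$ contains at most one size other than $1$ |
| Top Responsive | $K\subseteq\{1\}$ |

Table 1: Stabilizability by coalition size. Representations are not assumed to be informative in the sense of [19].

The main result is the third row. In a $\mathcal W$-game, a player judges a coalition by its worst member. We show that such a game always has a partition blocked by nothing but pairs (Theorem 4.2). If the distribution gives pairs total probability $p$, then error $p+\varepsilon$ is achievable with a number of samples linear in the number of players (Theorem 4.6).

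That learner is not known to run in polynomial time. We also give a polynomial-time learner, under which coalitions of size $k\ge2$ contribute error at rate at most $5^{-\binom k2}$, and those larger than $1+\log_5 n$ contribute none (Theorem 4.9). Together with Proposition 4.10, these results place the best achievable error $e(p)$ in the range

$$\frac p5\;\le\; e(p)\;\le\;\min\Big\{p,\ \frac p5+\frac{1-p}{125}\Big\}.$$

In particular, $e(0)=0$, and the worst case over all distributions is exactly $1/5$.

### 1.2 Related Work

Igarashi et al. [13] study PAC stability when coalitions are restricted by a graph, and Jha and Zick [14] reduce it to stability on the sample. The strongest positive result we know for $\mathcal W$-games is due to Fioravanti et al. [11]. They efficiently stabilize $\mathcal W$-games without ties when all coalitions have the same probability up to a bounded factor, which makes pairs exponentially rare. Our results allow ties and apply to every distribution. Fanelli et al. [10] relax the core in the opposite direction from ours, by permitting only small deviations.

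The core of a $\mathcal W$-game is closely related to stable roommates [6, 7], and we use Tan's stable partitions [21]. We also round a solution given by Scarf's lemma [18, 1], a method used by Nguyen and Vohra [17].

The rounding step has close precedents. It follows from a theorem stated by Bérczi et al. [4]. However, the argument in the cited version assumes that deleting any odd cycle from a factor-critical graph leaves a perfect matching. This fails for $K_5$ minus an edge, so we do not rely on it. Lu and Wang [15] prove a special case, and we use their device of deleting a triple and analyzing the resulting deficiency of two.

Berger and Holzman [5] recently proved that the integrality gap of 3-set cover is at most $3/2$. For factor-critical graphs this gives our Lemma 4.4 with $1$ in place of $2$, which would also suffice for the rounding; we prove the sharper inequality directly. They also derive a variant of the stable marriage theorem for triples. We have not compared its precise form with Theorem 4.2, and the two existence statements may overlap.

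## 2 Preliminaries

Let $N$ be a set of $n$ players. A *coalition* is a nonempty subset of $N$. Player $i$ has a utility $v_i(S)$ for each coalition $S\ni i$. For a partition $\pi$ of $N$, we write $\pi(i)$ for the *part* containing $i$.

### 2.1 The Core of a Hedonic Game

A coalition $S$ *blocks* $\pi$ if $v_i(S)>v_i(\pi(i))$ for all $i\in S$. The *core* is the set of partitions that no coalition blocks.

### 2.2 Representing Hedonic Games

- In an *additively separable* game, $v_i(S)=\sum_{j\in S\setminus\{i\}}v_i(j)$. In a *fractional* game, this sum is divided by $|S|$.
- In a *$\mathcal W$-game*, $v_i(S)=\min_{j\in S\setminus\{i\}}v_i(j)$ for $|S|\geq2$. The value $v_i(\{i\})$ is arbitrary, and ties are allowed.
- In a *$\mathcal B$-game*, each player strictly ranks all of $N$, herself included. She compares coalitions by their best members, and prefers the smaller coalition when these coincide.
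- In a *Top Responsive* game, every $S\ni i$ has a unique subcoalition $ch(i,S)\ni i$ that $i$ likes best. She strictly prefers $S$ to $T$ if she strictly prefers $ch(i,S)$ to $ch(i,T)$, or if these sets coincide and $S\subsetneq T$.

In the last two classes, $v_i$ may be any function representing the preference. Every $\mathcal B$-game is Top Responsive and has a nonempty core [7, 2].

### 2.3 PAC Learning

We use two standard sampling bounds.

**Theorem 2.1** (see [3])**.** *Let $\mathcal F$ be a family of events of VC dimension at most $d$ in a finite probability space. Each of the following holds with probability at least $1-\delta$.*

*(a) After $O\big((d\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon\big)$ independent samples, every event in $\mathcal F$ that contains no sample has probability less than $\varepsilon$.*

*(b) After $O\big((d+\log\frac1\delta)/\varepsilon^2\big)$ independent samples, the empirical frequency of every event in $\mathcal F$ is within $\varepsilon$ of its probability.*

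## 3 PAC Stability with Prescribed Sizes

A learner receives independent coalitions $S$ from an unknown distribution $\mathcal D$, each labeled with $(v_i(S))_{i\in S}$. The *error* of a partition $\pi$ is $\Pr_{S\sim\mathcal D}[S\text{ blocks }\pi]$.

A class is *$K$-stabilizable* if some learner meets the following requirement for every game in the class, every $\mathcal D$ supported on coalitions with sizes in $K$, and all $\varepsilon,\delta>0$. Using polynomially many samples in $n$, $\frac1\varepsilon$ and $\log\frac1\delta$, with probability at least $1-\delta$ it returns a partition of error less than $\varepsilon$ or correctly reports an empty core.

When $K$ contains all sizes, this is the definition of [19]. Every class is $\{1\}$-stabilizable, using the partition into singletons.

Our positive results use the following bound, which lets us apply Theorem 2.1 with $d=n$.

**Lemma 3.1** (Jha and Zick [14])**.** *For a fixed game, the events $\{S: S\text{ blocks }\pi\}$, as $\pi$ ranges over all partitions, have VC dimension at most $n$.*

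*Proof.* Suppose that $S_1,\dots,S_d$ are shattered. For each $j$, some partition is blocked by all of them except $S_j$. Hence some $i_j\in S_j$ ranks $S_j$ strictly below every other $S_l$ containing her. The players $i_j$ must be distinct. □

Our negative results use a version of the necessary condition in [11].

**Lemma 3.2.** *Let $\mathcal S$ be a family of labeled coalitions with sizes in $K$. Suppose that some game in the class agrees with the labels and has a nonempty core. Suppose also that for every partition $\pi$, some game in the class agrees with the labels and has a member of $\mathcal S$ blocking $\pi$. Then the class is not $K$-stabilizable.*

*Proof.* Let $\mathcal D$ be uniform on $\mathcal S$, and take $\varepsilon=1/|\mathcal S|$ and $\delta=1/(n^n+2)$. The learner's output has the same distribution in all games agreeing with the labels. There are at most $n^n+1$ possible outputs, so one has probability greater than $\delta$. That output is incorrect for one of these games. □

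## 4 Stabilizability of Hedonic Games by Coalition Size

Several counterexamples will use an enlargement of the five-cycle in [19]. A *ring* consists of coalitions $S_1,\dots,S_5$, indexed modulo $5$, such that $S_{u-1}\cap S_u=\{c_u\}$ and nonconsecutive coalitions are disjoint. Player $c_u$ labels $S_{u-1}$ with $2$. All other labels are $1$. The five sizes can be any integers that are at least $2$.

### 4.1 Additively Separable Hedonic Games

**Proposition 4.1.** *For every $k\ge2$, neither additively separable games nor fractional games are $\{k\}$-stabilizable.*

*Proof.* Take a ring with all sizes equal to $k$, and add a player $z$ outside it. For each ring coalition $S\ni i$, the label prescribes the inner product of $(v_i(j))_{j\ne i}$ with the indicator vector of $S\setminus\{i\}$. For fixed $i$, these vectors have disjoint nonempty supports, so the constraints can be met.

Let everyone value $z$ sufficiently highly, and let $z$ value everyone at $1$. Then $\{N\}$ is in the core: $z$ has her best coalition, and nobody gains by leaving her.

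Now fix $\pi$. Say that a part equal to $S_u$ or $S_u\cup S_{u+1}$ *protects* $S_u$ and $S_{u+1}$. Such a part contains at least two of $c_1,\dots,c_5$, so there are at most two such parts. Hence some $S_t$ is unprotected.

Let $i\in S_t$. If the indicator of $\pi(i)\setminus\{i\}$ lies outside the span of her constraint vectors, we can choose her weights to agree with the labels and give $v_i(\pi(i))=0$. Otherwise $\pi(i)$ is $\{i\}$, one of her ring coalitions, or their union. Since $S_t$ is unprotected, either $\pi(i)=\{i\}$, or $i=c_{t+1}$ and $\pi(i)=S_{t+1}$. In all cases she prefers $S_t$, and Lemma 3.2 applies. □

### 4.2 $\mathcal W$-games

In a $\mathcal W$-game, a coalition with at least two members blocks $\pi$ if and only if every pair inside it does. The next theorem therefore says that the graph of blocking pairs can always be made triangle-free.

**Theorem 4.2.** *Every $\mathcal W$-game has a partition into parts of size at most three such that every blocking coalition is a pair.*

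The proof needs three lemmas about graphs. A *packing* is a set of vertex-disjoint edges and triangles. A graph is *tileable* if some packing covers all its vertices. It is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. An *obstruction* is a factor-critical graph that is not tileable; a single vertex is an example. We write $|G|$ for the number of vertices of $G$, and identify vertex sets with the subgraphs they induce.

The first lemma is a form of the packing theorem of Cornuéjols et al. [8].

**Lemma 4.3.** *Let $R\subseteq V(G)$ and $d\geq1$. If every packing misses at least $d$ vertices of $R$, then there is a set $Y\subseteq V(G)$ such that at least $|Y|+d$ components of $G-Y$ are obstructions contained in $R$.*

*Proof.* By the Gallai–Edmonds theorem [9, Theorem 2.2.3], there is a set $A$ such that all components of $G-A$ are factor-critical and the vertices of $A$ can be matched to distinct components. Let $\mathcal O$ be the set of components that are obstructions contained in $R$. If some $\mathcal Z\subseteq\mathcal O$ has at most $|\mathcal Z|-d$ neighbors in $A$, take these neighbors as $Y$.

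Otherwise, the defect form of Hall's theorem matches all but at most $d-1$ members of $\mathcal O$ into $A$. In a bipartite graph, matchable sets on opposite sides can be covered by a single matching (the Mendelsohn–Dulmage theorem; see [16]). We may therefore assume that this matching also covers $A$.

Each matched component, together with its partner, has a perfect matching. An unmatched component outside $\mathcal O$ is tileable or has a matching missing only a vertex outside $R$. An unmatched member of $\mathcal O$ has a matching missing one vertex. The resulting packing misses at most $d-1$ vertices of $R$, a contradiction. □

A *fractional cover* assigns nonnegative weights to cliques of size at most three, so that the cliques at each vertex have total weight at least $1$. Its total weight is at least $|G|/3$. The key fact is that an untileable graph needs more.

**Lemma 4.4.** *If $G$ is not tileable, then every fractional cover of $G$ has total weight at least $(|G|+2)/3$.*

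*Proof.* We use induction on $|G|$. Fix a cover of total weight $\omega$. By moving weight to subcliques, we may assume that each vertex receives exactly $1$.

For any vertex set $X$, no clique meets two components of $G-X$. The cliques meeting a component restrict to a fractional cover of it. Thus, if $s$ components are untileable and smaller than $G$, induction gives

$$3\omega\ge |G|-|X|+2s. \tag{1}$$

If $G$ is not an obstruction, apply Lemma 4.3 with $R=V(G)$ and $d=1$. Then (1) with $X=Y$ gives $3\omega\ge|G|+|Y|+2$.

So let $G$ be an obstruction. If it has no triangle, then either $|G|=1$ and $\omega=1$, or $|G|\ge5$ and $\omega\ge|G|/2$. Both cases suffice. From now on, let $T$ be a triangle of $G$.

*Step 1: every packing of $G-T$ misses at least two vertices.* Otherwise $G$ has a packing $P$ that contains $T$ and misses exactly one vertex $u$. Take a perfect matching $M$ of $G-z$ for some $z\in T$. Starting from $u$, follow edges of $M$ and two-vertex members of $P$ alternately. This path can end only by entering a triangle of $P$ through an edge of $M$. Switch the edges along the path, and replace that triangle by the edge on its other two vertices. This tiles $G$, a contradiction.

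Apply Lemma 4.3 to $G-T$ with $R=V(G-T)$ and $d=2$. Then (1) with $X=T\cup Y$ gives $3\omega\ge|G|+|Y|+1$. We are done unless $Y=\emptyset$. In that case, $G-T$ has two components $H_1,H_2$ that are obstructions. Let $H_0$ be the rest of $G-T$, possibly empty.

*Step 2: the structure around $T$.* For each $z\in T$, a perfect matching of $G-z$ must match one of the other two vertices of $T$ into $H_1$ and the other into $H_2$. It follows that:

1. $H_0$ has a perfect matching.
2. For every $z\in T$, the graph $H_0+z$ is not tileable, because the rest of $G$ has a perfect matching.
3. Each of $H_1,H_2$ is adjacent to at least two vertices of $T$, and each vertex of $T$ is adjacent to $H_1$ or $H_2$.

For $j=1,2$, let $\omega_j$ be the weight of the cliques meeting $H_j$. Let $\omega_0$ be the weight of all other cliques. For $z\in T$ and $j=0,1,2$, let $\ell_j(z)$ be the portion of $\omega_j$ on cliques containing $z$. Thus $\ell_0(z)+\ell_1(z)+\ell_2(z)=1$.

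Put $t=\omega_0-|H_0|/3$. The cliques counted in $\omega_0$, together with $\{z\}$ at weight $1-\ell_0(z)$, cover $H_0+z$. By item 2 and induction, $\omega_0+1-\ell_0(z)\ge(|H_0|+3)/3$. Hence $\ell_0(z)\le t$, and so

$$f(z):=\max\{1-\ell_1(z),\,t\}\ \le\ \ell_2(z)+t. \tag{2}$$

A vertex of $T$ not adjacent to $H_1$ has the largest possible value of $f$, namely $\max\{1,t\}$. By (2), a vertex not adjacent to $H_2$ has the smallest possible value, namely $t$. Using item 3, we can therefore write $T=\{a,b,c\}$ so that $f(a)\le f(b)\le f(c)$, with $a$ adjacent to $H_1$ and $c$ adjacent to $H_2$.

*Step 3: splitting the cover.* The graph $L_1=H_1+a+b$ is not tileable, because $H_2+c$ and $H_0$ have perfect matchings. Similarly, $L_2=H_2+b+c$ is not tileable.

The cliques meeting $H_1$, together with the edge $ab$ at weight $f(b)$, cover $L_1$. Indeed, $f(b)\ge f(z)\ge1-\ell_1(z)$ for $z\in\{a,b\}$.

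The cliques meeting $H_2$, together with the edge $bc$ at weight $1+t-f(b)$, cover $L_2$. Indeed, (2) gives $1+t-f(b)\ge1+t-f(z)\ge1-\ell_2(z)$ for $z\in\{b,c\}$.

Applying induction to both covers and adding, we obtain

$$\omega_1+\omega_2+1+t\ \ge\ \frac{|H_1|+|H_2|+8}{3}.$$

Since $\omega=\omega_1+\omega_2+t+|H_0|/3$ and $|G|=|H_0|+|H_1|+|H_2|+3$, this is the desired inequality. □

**Lemma 4.5.** *Give the triangles of $G$ nonnegative weights, with total weight at most $1$ at every vertex. Let $R$ be the set of vertices at which the total is exactly $1$. Then some packing covers $R$.*

*Proof.* Otherwise Lemma 4.3 gives a set $Y$ and more than $|Y|$ components $H\subseteq R$ of $G-Y$ that are obstructions. By Lemma 4.4, the triangles meeting such an $H$ have weight at least $(|H|+2)/3$. Summed over their vertices, they contribute at least $|H|+2$. Exactly $|H|$ of this falls on $H$, so at least $2$ falls on $Y$. No triangle meets two components. Hence $2(|Y|+1)\le|Y|$, a contradiction. □

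*Proof of Theorem 4.2.* We use Scarf's lemma in the form given by Aharoni and Fleiner [1]. Suppose that each vertex of a finite hypergraph strictly ranks the edges containing it. Then there are weights $x_S\ge0$, with total at most $1$ at each vertex, such that every edge $S$ has a member $i$ with

$$\sum_{T\ni i,\ T\succeq_i S}x_T=1. \tag{3}$$

Apply this to the hypergraph of all singletons and all triples. Each player ranks them by utility, breaking ties arbitrarily. Applying (3) to singletons shows that the total at every player is $1$. Define

$$\tau_i=\min\{v_i(T): i\in T,\ x_T>0\}.$$

By (3), every singleton or triple $S$ has a member $i$ with $\tau_i\ge v_i(S)$.

Let $G$ join $i$ and $j$ whenever $v_i(j)\ge\tau_i$ and $v_j(i)\ge\tau_j$. Every triple of positive weight is a triangle of $G$. By Lemma 4.5, some packing covers all players with $x_{\{i\}}=0$. Complete it to a partition $\pi$ by adding singletons.

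A covered player has utility at least $\tau_i$ by the definition of $G$. An uncovered player has $x_{\{i\}}>0$, so she too has utility at least $\tau_i$. Hence no singleton or triple blocks $\pi$. A larger blocking coalition would contain a blocking triple. □

To pass from existence to learning, we use the underestimate of Sliwinski and Zick [19, Propositions 4.1 and 4.5]. Let $v_i^*(j)$ be the largest label that $i$ gives to a sampled coalition containing $j$. Let $v_i^*(\{i\})$ be the label of $\{i\}$. Unobserved values are set to $-\infty$, which is harmless because only comparisons matter.

The resulting $\mathcal W$-game satisfies $v^*\le v$ everywhere, with equality on sampled coalitions. Therefore, **a sampled coalition that blocks a partition under $v$ also blocks it under $v^*$.**

**Theorem 4.6.** *There is a learner that uses $O\big((n\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon\big)$ samples and, for every $\mathcal W$-game and every $\mathcal D$, returns with probability at least $1-\delta$ a partition $\pi$ satisfying*

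$$\Pr_{S\sim\mathcal D}\big[S\text{ blocks }\pi\text{ and }|S|\ne2\big]<\varepsilon.$$

*In particular, $\mathcal W$-games are $K$-stabilizable whenever $2\notin K$.*

*Proof.* Find a partition as in Theorem 4.2 for $v^*$, by exhaustive search if necessary. Under $v$, no sampled coalition other than a pair blocks it. Removing all pairs from the events of Lemma 3.1 does not increase their VC dimension. Theorem 2.1(a) completes the proof. □

The learner of [11] uses only parts of size at most two. In Theorem 4.2, parts of size three cannot be avoided, even if we only wish to exclude very large blocking coalitions.

**Proposition 4.7.** *For every $k\ge2$, there is a $\mathcal W$-game in which every partition into parts of size at most two is blocked by a coalition of size $k$.*

*Proof.* We construct games $\Gamma_k$ with an odd number of players, in which being alone is worst and every matching leaves $k$ players who block pairwise. The game $\Gamma_1$ has one player.

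The game $\Gamma_k$ has three groups $A_0,A_1,A_2$, indexed modulo $3$. Each consists of $2k-1$ copies of $\Gamma_{k-1}$. From best to worst, a player in $A_u$ ranks $A_{u+1}$, then her own copy in its original order, then the rest of $A_u$, then $A_{u-1}$.

Every matching leaves some player $b$ alone, say in $A_u$. If at least $k-1$ players of $A_u$ are matched into $A_{u-1}$, then these players and $b$ block pairwise.

Otherwise, some copy in $A_{u-1}$ has nobody matched into $A_u$. Any member of that copy who is matched outside it ranks her partner below the whole copy. By induction, the copy contains $k-1$ players who block pairwise. Each of them also blocks with $b$. □

We now turn to polynomial time. Call a pair *acceptable* if both members strictly prefer it to being alone, and break ties in each player's ranking arbitrarily. For any $U\subseteq N$, Tan's theorem [21] provides in polynomial time a permutation $\sigma$ of $U$ with the following properties:

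- If $\sigma(i)\ne i$, then $\{i,\sigma(i)\}$ is acceptable and $v_i(\sigma(i))\ge v_i(\sigma^{-1}(i))$.
- Every acceptable pair in $U$ can be written as $\{i,j\}$ with $\sigma(i)\ne i$ and $v_i(\sigma^{-1}(i))\ge v_i(j)$. We call $i$ a *guard* of that pair.

Removing one player from each odd cycle of $\sigma$ is also due to Tan [20]. Algorithm 1 keeps cycles of length three intact and repeats on the removed players. Huang and Kavitha [12] use a related recursion on leftover players to find near-popular matchings.

**Algorithm 1** A random partition for a $\mathcal W$-game

```
1: U ← N, π ← ∅
2: while U ≠ ∅ do
3:     compute Tan's permutation σ on U; set U' ← ∅
4:     for each cycle C of σ do
5:         if |C| ≤ 3 then
6:             add C to π
7:         else
8:             if |C| is odd, move an independent, uniformly
               random member of C to U'
9:             split the remaining members into pairs that are
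               consecutive in σ, and add these pairs to π
10:    U ← U'
11: return π
```

Let $\beta(k)=5^{-\binom k2}$ for $2\le k\le1+\log_5n$, and let $\beta(k)=0$ otherwise.

**Lemma 4.8.** *Every coalition $S$ blocks the output of Algorithm 1 with probability at most $\beta(|S|)$.*

*Proof.* All pairs inside a part are acceptable, so singletons and unacceptable pairs never block. A player placed in a nonsingleton part receives at least $v_i(\sigma^{-1}(i))$, where $\sigma$ is the permutation of that round. Hence a pair does not block if its guard is placed in that round.

Let $U_r$ be the set $U$ at the start of round $r$. Call a set *linked* if all its pairs block the final partition. We claim that, conditional on the first $r-1$ rounds, a $k$-set $S\subseteq U_r$ is linked with probability at most $5^{-\binom k2}$, and only if $U_{r+k-1}\ne\emptyset$.

The claim is trivial for $k=1$. For $k\geq2$, we may assume that all pairs in $S$ are acceptable. Each has a guard, so at most one member of $S$ guards no pair in $S$. Fix a set $S'$ of $k-1$ members who guard such pairs. If $S$ is linked, then $S'$ is linked and $S'\subseteq U_{r+1}$.

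This inclusion has probability at most $5^{-(k-1)}$, since the members of $S'$ must be selected from distinct cycles of length at least five. Induction proves the claim. Finally, $|U_k|\le n/5^{k-1}$, so $U_k\neq\emptyset$ requires $k\le1+\log_5n$. □

**Theorem 4.9.** *There is a polynomial-time learner that uses $O\big((n+\log\frac1\delta)/\varepsilon^2\big)$ samples and, for every $\mathcal W$-game and every $\mathcal D$, returns with probability at least $1-\delta$ a partition of error at most*

$$\mathbb E_{S\sim\mathcal D}[\beta(|S|)]+\varepsilon\ \le\ \frac p5+\frac{1-p}{125}+\varepsilon,\qquad\text{where } p=\Pr_{S\sim\mathcal D}[|S|=2].$$

*Proof.* Assume $\varepsilon\le1$. Run Algorithm 1 on $v^*$ independently $\lceil\frac3\varepsilon\ln\frac3\delta\rceil$ times. Return the partition blocked by the fewest samples under $v^*$.

Let $\mu\le1/5$ be the sample average of $\beta(|S|)$. By Lemma 4.8 and Markov's inequality, each run has probability at least $\varepsilon/3$ of being blocked by at most a $\mu+\varepsilon/3$ fraction of the samples. The chosen partition therefore meets this bound except with probability $\delta/3$. It then meets the bound under $v$ as well.

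By Lemma 3.1 and Theorem 2.1(b), its error exceeds its empirical error by at most $\varepsilon/3$, except with probability $\delta/3$. By Hoeffding's inequality, $\mu\le\mathbb E[\beta(|S|)]+\varepsilon/3$, again except with probability $\delta/3$. □

The constant $1/5$ is optimal. The following argument adapts [19, Proposition 4.6] to any value of $p$.

**Proposition 4.10.** *For every $p\in[0,1]$, there are two $\mathcal W$-games with nonempty cores, and a distribution giving pairs total probability $p$, with the following property. On one of the games, any given learner fails with probability at least $1/2$ to return a partition of error less than $p/5$. In particular, $\mathcal W$-games are not $\{2\}$-stabilizable.*

*Proof.* The players are $1,\dots,5$, indexed modulo $5$, and a sixth player $h$. In game $a\in\{1,2\}$, set $v_i(i+1)=2$, $v_i(i-1)=1$ and $v_a(h)=3$. All other values, including those of singletons, are $0$. The partition into $\{a,h\}$, $\{a+1,a+2\}$ and $\{a+3,a+4\}$ is in the core.

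Give each pair $\{i-1,i\}$ probability $p/5$, and give $\{3,4,5\}$ probability $1-p$. The labels are the same in both games. No partition contains both $\{1,h\}$ and $\{2,h\}$. It therefore suffices to show that in game $a$, one of the five pairs blocks every partition that does not contain $\{a,h\}$.

Suppose that none of them blocks. Moving $h$ into a singleton harms nobody, so assume that she is alone. For each $i\in\{1,\dots,5\}$, either $i$ has utility at least $1$ or $i-1$ has utility $2$. In the second case $\{i-1,i\}$ is a part, so $i$ again has utility $1$. Thus every part within $\{1,\dots,5\}$ consists of at least two pairwise consecutive players. Each such part is a pair, which is impossible with five players. □

### 4.3 $\mathcal B$-games

The difficulty in $\mathcal B$-games is that a lower label may reflect either a worse best member or a larger coalition. Two nonsingleton sizes already make this ambiguity fatal.

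**Proposition 4.11.** *$\mathcal B$-games are $K$-stabilizable if and only if $|K\setminus\{1\}|\le1$. In that case, they are stabilizable in polynomial time.*

*Proof.* Suppose first that $K\subseteq\{1,k\}$. We run a sample version of the Top Covering Algorithm [2, 19].

Let $R$ be the set of unplaced players. For $i\in R$, consider the sampled coalitions contained in $R$ that contain $i$. Let $B_i$ be the intersection of those she values most, or $\{i\}$ if there are none. Choose a minimal nonempty $X\subseteq R$ with $B_i\subseteq X$ for all $i\in X$. Make $X$ a part, remove it from $R$, and repeat.

Suppose that a sampled coalition $S$ blocks the result, and let $X$ be the first part meeting it. At that time $S\subseteq R$. Take $i\in S\cap X$. Her most valued samples in $R$ share a best member $b_i\in B_i\subseteq X$. Since she prefers $S$ to $X$, the best member of $S$ is also $b_i$, and $|S|<|X|$.

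Since only sizes $1$ and $k$ occur, either $S$ is among her most valued samples or $B_i=\{i\}$. In both cases $B_i\subseteq S\cap X$. Minimality now gives $X\subseteq S$, contradicting $|S|<|X|$. Thus no sample blocks, and Lemma 3.1 and Theorem 2.1(a) apply.

Now suppose that $K$ contains sizes $2\le k<l$. Take a ring with $|S_1|=l$ and all other sizes equal to $k$. A $\mathcal B$-game can be represented with the ring's labels whenever each $c_u$ prefers $S_{u-1}$ to $S_u$. This holds, for example, if she ranks $c_{u-1}$ first.

Fix $\pi$. One of the following holds:

(a) For some $t$, the coalition $S_{t-1}$ is contained in no part, and $S_t$ is not a part.

(b) One part contains the whole ring. In this case put $t=1$.

To see this, suppose that both fail. Then some $S_{u-1}$ is contained in no part. Hence $S_u$ is a part, and so $S_{u+1}$ is contained in no part. Continuing in steps of two around the ring contradicts the fact that $S_u$ is a part.

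We now modify the preferences of the members of $S_t$ so that it blocks. For $i\in S_t$, choose $j_i\in S_t\setminus\pi(i)$ if possible. Otherwise $S_t\subsetneq\pi(i)$, and we choose any $j_i\in S_t\setminus\{i\}$.

Every $i\ne c_t$ ranks $j_i$ first. She then prefers $S_t$ to $\pi(i)$, and also to her other ring coalition if she has one.

In case (a), player $c_t$ ranks a member of $S_{t-1}\setminus\pi(c_t)$ first and $j_{c_t}$ second. In case (b), she ranks herself first, and so compares coalitions only by size. In both cases she prefers $S_{t-1}$ to $S_t$, and $S_t$ to $\pi(c_t)$. Lemma 3.2 applies. □

### 4.4 Top Responsive Games

Sliwinski and Zick stabilize Top Responsive games whose utilities reveal when two choice sets coincide. For $\mathcal B$-games, fixing the coalition size can replace that assumption. For the larger class, it cannot.

**Proposition 4.12.** *For every $k\ge2$, Top Responsive games with arbitrary representations are not $\{k\}$-stabilizable.*

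*Proof.* Repeat the preceding construction with all five sizes equal to $k$. Unequal sizes were used only for player $c_1$ in case (b). Let her prefer smaller coalitions to larger ones, and among those of size $k$, let her prefer $S_5$ to $S_1$. This preference is Top Responsive, with $ch(c_1,S)=\{c_1\}$ for every $S$. The rest of the proof is unchanged. □

## 5 Conclusions and Future Work

The impossibility results of [19] have different causes. For additively separable and fractional games, every nonsingleton size is an obstacle. For $\mathcal B$-games, the obstacle is variation in size. For $\mathcal W$-games it is pairs alone, and the unavoidable error is within a factor of five of their probability.

Two questions remain open. The first is whether the partition of Theorem 4.2 can be found in polynomial time; Proposition 4.7 shows that an algorithm returning only matchings cannot succeed. The second is whether $e(p)=p/5$ for every $p$. This would follow if every $\mathcal W$-game had a random partition that only pairs ever block, each with probability at most $1/5$.
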